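\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\rec}{rec}

\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\To}{\rightrightarrows}

\title{An Elementary Proof of the One-Bounded-Fiber Theorem\\
for the Semidefinite Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proximal step for a maximal monotone mapping can fail to exist when the
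proximal term is only positive semidefinite. Li, Rockafellar and Sun showed
that all steps exist exactly when a projected mapping is maximal monotone.
They also showed that a single bounded completion fiber forces this
maximality and keeps all the fibers locally bounded. Both results are proved
here directly from the definition of maximal monotonicity.

The definition turns a fiber into a system of linear inequalities and a
proximal step into a system of quadratic inequalities. The second system is
solved by minimizing the largest of finitely many quadratics and then using
compactness. No theorem about monotone mappings is quoted, not even Minty's.
A direct proof of the convergence theorem for the inexact variable-metric
algorithm is included.
\end{abstract}

\section{Introduction}

Consider a maximal monotone mapping $T$ on a finite-dimensional Hilbert space
$\HH$ and the proximal iteration
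\begin{equation}\label{eq:ppa}
  0\in T(z^{k+1})+c_k^{-1}B_k(z^{k+1}-z^k),\qquad c_k>0.
\end{equation}
Here the $B_k$ are self-adjoint and positive semidefinite, all with range
$H_*$ and kernel $H_{**}$. Since the proximal term does not act on $H_{**}$,
the next iterate may not exist, and when it exists its component in $H_{**}$
may be arbitrarily large.

Li, Rockafellar and Sun \cite{LRS} study these difficulties through a
projected mapping $T_*$, which governs the component in $H_*$, and through
completion fibers, which list the possible components in $H_{**}$. They single
out two main results. The first \cite[Theorem~2.3]{LRS} says that
\eqref{eq:ppa} is solvable from every point exactly when $T_*$ is maximal
monotone. The second \cite[Lemma~3.5 and Theorem~3.6]{LRS} is the
\emph{one-bounded-fiber theorem}. It says that all fibers have the same
recession cone and that, if one of them is bounded, they are compact and
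locally bounded and $T_*$ is maximal monotone.

The first result is derived there from Minty's theorem \cite{MintyDuke}. The
second takes much more: Spingarn's partial inverse, the horizon behavior of
maximal monotone mappings, the near convexity of their domains, a separation
argument, and the rule for maximality under linear composition. The December
2026 revision \cite{LRSrev} obtains local boundedness from an elementary
finite-cover estimate, but it still uses all of these tools for the recession
cone and the maximality of $T_*$. That revision contains the simplest proof we
know, and it is our point of comparison.

We prove both results, in the stronger forms stated in \cite{LRSrev}, with
none of these tools. There are two observations. A fiber is an intersection
of half-spaces whose normals are the same for every fiber, so its recession
cone can be read off. A proximal step is a system of quadratic inequalities,
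and this system is solvable as soon as finitely many of the quadratics have a
coercive maximum. The computation behind the finite-cover estimate supplies
that coercivity. Compactness of the fibers, local boundedness and maximality
then all come from one inequality, \eqref{eq:key} below.

The ingredients have a history. The finite-cover estimate is that of
\cite[Theorem~3.6(ii)]{LRSrev}. Minimizing a finite maximum and averaging over
the active indices is a classical way to prove Kirszbraun's theorem
\cite{Kirszbraun,Schoenberg}. Finite systems of monotonicity inequalities go
back to Minty \cite{MintyIneq,MintyExt} and Debrunner and Flor \cite{DF}; see
\cite{Lassonde} for the passage to infinite systems. Our maxima are finite
versions of Fitzpatrick's function \cite{Fitzpatrick}, less the inner product,
and Simons and Z\u alinescu \cite{SZ} used that function to prove Minty's
theorem. On the algorithmic side, Ha \cite{Ha} and Bredies et al.\
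\cite{BCLN} work under conditions stronger than one bounded fiber. Xue and
Zhang \cite{XZ} have the first result for a fixed preconditioner, and
Alcantara \cite{Alcantara} treats nonmonotone mappings under a
bounded-recovery hypothesis. Our contribution is the shorter route to the
theorems of \cite{LRS,LRSrev}; the theorems are theirs.

Section~\ref{sec:step} proves the solvability lemma and the first result.
Section~\ref{sec:fibers} proves the one-bounded-fiber theorem and compares the
argument with the earlier ones. Section~\ref{sec:convergence} deduces
convergence of the algorithm, and Section~\ref{sec:conclusion} sums up.

\medskip

\noindent\textbf{Notation.}
We fix an orthogonal splitting $\HH=H_*\oplus H_{**}$ and write
$z=z_*+z_{**}=(z_*,z_{**})$ for every $z\in\HH$. The projection onto $H_*$ is
$P_*$. For self-adjoint $G\succ0$ we put $\norm{u}_G^2=\inner{u}{Gu}$. The
graph, range and zero set of $T$ are $\gph T$, $\rge T$ and $\zer T$. For a
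nonempty closed convex set $C$, the cone $\rec C$ consists of the $q$ with
$C+tq\subset C$ for all $t\ge0$. A function $g$ is \emph{coercive} if
$g(z)\to+\infty$ as $\norm z\to\infty$.

Maximal monotonicity of $T$ means that, for all $z,w\in\HH$,
\begin{equation}\label{eq:max}
  w\in T(z)
  \quad\Longleftrightarrow\quad
  \inner{z-a}{b-w}\le0\quad\forall\,(a,b)\in\gph T.
\end{equation}
The forward implication alone is monotonicity. By \eqref{eq:max}, a maximal
monotone mapping has a nonempty closed graph.

\section{Quadratic inequalities and implementability}\label{sec:step}

We use the terminology of \cite{LRS}. A self-adjoint $B\succeq0$ is
\emph{aligned} if $\ker B=H_{**}$. Its restriction $B_*$ to $H_*$ is then
positive definite. The \emph{completion mapping} and the \emph{projected
mapping} of $T:\HH\To\HH$ are given, for $z_*,w_*\in H_*$, by
\begin{align*}
  T_{**}(z_*,w_*)&:=\set{z_{**}\in H_{**}\mid (w_*,0)\in T(z_*,z_{**})},\\
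  T_*(z_*)&:=\set{w_*\in H_*\mid T_{**}(z_*,w_*)\ne\emptyset}.
\end{align*}
The nonempty values of $T_{**}$ are the \emph{completion fibers}. If $T$ is
monotone, so is $T_*$, because $\inner{z-a}{w-b}=\inner{z_*-a_*}{w-b}$ whenever
$w,b\in H_*$.

\begin{definition}[Implementability]
For $c>0$ and aligned $B$, the $(c,B)$-step is implementable if each
$x\in\HH$ admits some $z\in\HH$ with $0\in T(z)+c^{-1}B(z-x)$.
\end{definition}

By the definition of $T_*$, a point $z_*\in H_*$ is the projection of such a
$z$ if and only if
\begin{equation}\label{eq:active}
  c^{-1}B_*(x_*-z_*)\in T_*(z_*).
\end{equation}
The following lemma is our only source of solutions. The factor $c^{-1}$ is
absorbed into $B$.

\begin{lemma}[Solvability]\label{lem:solve}
Let $T:\HH\To\HH$ be maximal monotone, let $B\succeq0$ be self-adjoint, and
let $x\in\HH$. For nonempty finite $F\subset\gph T$, put
\[
  g_F(z):=\max_{(a,b)\in F}\inner{z-a}{b+B(z-x)}.
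\]
If $g_{F_0}$ is coercive for one such set $F_0$, then $0\in T(z)+B(z-x)$ has a
solution.
\end{lemma}

\begin{proof}
Let $F=\set{(a^i,b^i)}$ be a finite subset of $\gph T$ containing $F_0$. Then
$g_F\ge g_{F_0}$ is continuous and coercive, so it has a minimizer $z$. Put
\[
  u_i:=z-a^i,\qquad v_i:=b^i+B(z-x).
\]
At $z$, the $i$th quadratic has value $\inner{u_i}{v_i}$ and gradient
$v_i+Bu_i$. Consider only the indices at which the maximum is attained. The
convex hull of their gradients contains $0$, since otherwise a small move
against its least-norm element would decrease $g_F$. Hence there are weights
$\lambda_i\ge0$ on these indices, with sum $1$, such that
$\bar u:=\sum_i\lambda_iu_i$ and $\bar v:=\sum_i\lambda_iv_i$ satisfy
$\bar v=-B\bar u$. It follows that
\begin{align*}
  g_F(z)=\sum_i\lambda_i\inner{u_i}{v_i}
  &=\inner{\bar u}{\bar v}
    +\frac12\sum_{i,j}\lambda_i\lambda_j\inner{u_i-u_j}{v_i-v_j}\\
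  &=-\inner{\bar u}{B\bar u}
    -\frac12\sum_{i,j}\lambda_i\lambda_j\inner{a^i-a^j}{b^i-b^j}\le0.
\end{align*}

The sets $\set{g_F\le0}$ with $F\supset F_0$ are therefore nonempty and
compact. The intersection of two of them is again one of them, so they all
have a common point $z$. By \eqref{eq:max}, $B(x-z)\in T(z)$.
\end{proof}

When $B$ is positive definite, each quadratic is coercive by itself. This case
gives the first main result.

\begin{theorem}\label{thm:implementability}
Suppose that $T_*$ is monotone, as it is when $T$ is monotone. Then each of
the following properties implies the other two:
\begin{enumerate}[label=(\alph*)]
  \item at least one $(c,B)$-step, with $c>0$ and $B$ aligned, is
  implementable;
  \item $T_*$ is maximal monotone on $H_*$;
  \item all $(c,B)$-steps, with $c>0$ and $B$ aligned, are implementable.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b). Apply Lemma~\ref{lem:solve} in $H_*$ to $T_*$, $c^{-1}B_*$ and
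$x_*$, with $F_0$ any single point of $\gph T_*$. This solves
\eqref{eq:active} and proves (c). Clearly (c) implies (a).

Assume (a), and put $G:=c^{-1}B_*$. Let $z_*,w_*\in H_*$ satisfy
$\inner{z_*-a}{b-w_*}\le0$ for all $(a,b)\in\gph T_*$. By \eqref{eq:active},
the step from $x:=z_*+G^{-1}w_*$ produces a pair $(a,b)\in\gph T_*$ with
$b=G(x-a)=w_*+G(z_*-a)$. For this pair the inequality reads
$\norm{z_*-a}_G^2\le0$. Thus $(z_*,w_*)=(a,b)\in\gph T_*$, which proves (b).
\end{proof}

\section{Completion fibers and projected maximality}\label{sec:fibers}

When $B$ has a kernel, no single quadratic in Lemma~\ref{lem:solve} is
coercive, because each is affine along $H_{**}$. We show that one bounded
fiber provides finitely many whose maximum is coercive.

\subsection{The common recession cone and one bounded fiber}

\begin{lemma}\label{lem:cone}
If $T$ is maximal monotone, every completion fiber is closed and convex, and
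its recession cone is
\[
  K_{**}:=\set{q\in H_{**}\mid\inner qb\le0\quad\forall\,b\in\rge T}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:max}, $T_{**}(z_*,w_*)$ is the set of $z_{**}\in H_{**}$ that
solve the linear inequalities
\begin{equation}\label{eq:halfspaces}
  \inner{z_{**}}{b}\le\inner{a_{**}}{b}+\inner{z_*-a_*}{w_*-b_*}
  \qquad\forall\,(a,b)\in\gph T.
\end{equation}
This set is closed and convex. A ray that starts at a solution and has
direction $q\in H_{**}$ consists of solutions exactly when $\inner qb\le0$ for
every $b\in\rge T$.
\end{proof}

In \cite[Lemma~3.5]{LRS} the cone is described through the closure $D$ of
$\set{(a_*,b_{**})\mid(a,b)\in\gph T}$, as the set of $q\in H_{**}$ that are
polar to $D$, or normal to $D$ at $(z_*,0)$. Both descriptions give our
$K_{**}$, since $\inner{q}{(a_*,b_{**})}=\inner qb$ and $\inner q{(z_*,0)}=0$
for $q\in H_{**}$.

\begin{theorem}[One bounded fiber]\label{thm:fiber}
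Let $T:\HH\To\HH$ be maximal monotone and have a bounded completion fiber.
Then:
\begin{enumerate}[label=(\roman*)]
  \item all the sets $T_{**}(z_*,w_*)$ with $(z_*,w_*)\in\gph T_*$ are
  nonempty, compact and convex;
  \item there are a nonempty finite set $F\subset\gph T$ and constants
  $\gamma,R>0$ such that
  \begin{align}
    \max_{(a,b)\in F}\inner qb&\ge\gamma\norm q
      &&\forall\,q\in H_{**},\label{eq:cover}\\
    (\gamma-\norm{w_{**}})\norm{z_{**}}&\le(R+\norm{z_*})(R+\norm w)
      &&\forall\,(z,w)\in\gph T,\label{eq:bound}
  \end{align}
  and in particular $T_{**}$ is locally bounded;
  \item $T_*$ is maximal monotone on $H_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
A bounded fiber contains no ray, so $K_{**}=\{0\}$ by Lemma~\ref{lem:cone}.
The open sets $\set{q\mid\inner qb>0}$, for $(a,b)\in\gph T$, therefore cover
the unit sphere of $H_{**}$. Let $F$ index a finite subcover. The left side of
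\eqref{eq:cover} has a positive minimum $\gamma$ on the sphere, and
\eqref{eq:cover} follows by homogeneity. (If $H_{**}=\{0\}$, take any one graph
point and $\gamma=1$.)

Choose $R>0$ with $\norm a,\norm b\le R$ for all $(a,b)\in F$. The expansion
\[
  \inner{z-a}{b-w}
  =\inner{z_{**}}b-\inner zw+\inner{z_*}b+\inner aw-\inner ab
\]
and \eqref{eq:cover} give, for all $z,w\in\HH$,
\begin{equation}\label{eq:key}
  \max_{(a,b)\in F}\inner{z-a}{b-w}
  \ \ge\ \gamma\norm{z_{**}}-\inner zw-R\bigl(\norm{z_*}+\norm w+R\bigr).
\end{equation}

First take $w\in T(z)$. The left side of \eqref{eq:key} is then nonpositive,
and $\inner zw\le\norm{z_*}\norm w+\norm{z_{**}}\norm{w_{**}}$. This yields
\eqref{eq:bound}. Its case $w_{**}=0$ shows that $T_{**}$ maps bounded sets to
bounded sets. Thus (ii) holds, and (i) follows with Lemma~\ref{lem:cone}.

Next fix any $x\in\HH$ and take $w=x_*-z_*$. The left side of \eqref{eq:key}
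is now the function $g_F$ of Lemma~\ref{lem:solve} for $B=P_*$, so
\[
  g_F(z)\ge\gamma\norm{z_{**}}+\norm{z_*}^2-\inner{z_*}{x_*}
  -R\bigl(2\norm{z_*}+\norm{x_*}+R\bigr).
\]
The right side is coercive in $z$. By Lemma~\ref{lem:solve} the
$(1,P_*)$-step is implementable, and the implication (a)$\Rightarrow$(b) of
Theorem~\ref{thm:implementability} gives (iii).
\end{proof}

\subsection{Relation to the earlier proofs}

Both \cite{LRS} and \cite{LRSrev} begin by passing to the partial inverse
$\widetilde T$ of Spingarn \cite{Spingarn}. The table lists what the later
version then uses, with theorem numbers from Rockafellar and Wets \cite{RW}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.45\textwidth}p{0.26\textwidth}}
\hline
Assertion & Proof in \cite{LRSrev} & Proof here\\
\hline
Recession cone
  & Recession cones of values of $\widetilde T$ as normal cones (12.37, 3.6);
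    near convexity (12.41)
  & The system \eqref{eq:halfspaces}\\
Compact fibers
  & Recession test for boundedness (3.5, 3.6)
  & \eqref{eq:key} with $w\in T(z)$\\
Local boundedness
  & The recession cone, then a finite cover
  & \eqref{eq:key} with $w\in T(z)$\\
Maximality of $T_*$
  & Proper separation (2.39, 2.45); relative interiors (12.41); the
    composition rule (12.43)
  & \eqref{eq:key} with $w=x_*-z_*$, and Section~\ref{sec:step}\\
\hline
\end{tabular}
\end{center}

The composition rule, which carries the existence argument in the earlier
proofs, itself rests on Minty's theorem. So does the range theorem of Brezis
and Haraux \cite{BH}, which offers another route to solvability, and so would
an argument that replaces $B$ by $B+\eps I$ and lets $\eps\downarrow0$. Each of
these first solves a positive definite problem and then works to reach the
semidefinite one. Lemma~\ref{lem:solve} has no second stage. For $B=I$ it is a
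proof of Minty's surjectivity theorem in finite dimensions, and the same lines
serve for singular $B$, because the computation needs only
$\inner{\bar u}{B\bar u}\ge0$.

\section{Active convergence and bounded completions}\label{sec:convergence}

We finish with the convergence theorem \cite[Theorem~4.3]{LRS}, whose proof
there calls on the theory of the positive definite variable-metric algorithm.
The usual quasi-Fej\'er argument \cite{Rockafellar,CV} can instead be run on
the iterates themselves.

\begin{assumption}\label{ass:standing}
The mapping $T$ is maximal monotone and has a zero, and its aligned steps are
implementable. The $B_k$ are aligned, $\inf_kc_k>0$, and the norms
$\norm\cdot_k:=\norm\cdot_{B_{k,*}}$ on $H_*$ satisfy
\[
  \alpha_k^{-1}\norm\cdot_{k-1}\le\norm\cdot_k\le\alpha_k\norm\cdot_{k-1},
  \qquad\alpha_k\ge1,\qquad\prod_{k\ge1}\alpha_k<\infty.
\]
\end{assumption}

These norms are equivalent to $\norm\cdot$ uniformly in $k$. Fix summable
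$\eps_k\ge0$. We accept $z^{k+1}$ as an approximate solution of
\eqref{eq:ppa} if some $w^{k+1}\in T(z^{k+1})$ satisfies
\begin{equation}\label{eq:rule}
  \norm{c_kw_*^{k+1}+B_{k,*}(z_*^{k+1}-z_*^k)}_{B_{k,*}^{-1}}\le\eps_k,
  \qquad
  c_k\bigl(1+\norm{z_{**}^{k+1}}\bigr)\norm{w_{**}^{k+1}}\le\eps_k.
\end{equation}
The residual-distance rule of \cite[Theorem~4.3]{LRS} is the case
$w_{**}^{k+1}=0$, since that distance is attained on the closed set
$T(z^{k+1})$. The idea of also admitting a weighted residual in $H_{**}$ comes
from \cite{LRSrev}, although we do not claim that \eqref{eq:rule} is identical
to the rule used there.

\begin{theorem}\label{thm:convergence}
Under Assumption~\ref{ass:standing} and \eqref{eq:rule}, the sequence
$\{z_*^k\}$ converges to a zero $\bar z_*$ of $T_*$; in particular
$z_*^{k+1}-z_*^k\to0$. If some completion fiber is bounded, then $\{z^k\}$ is
bounded and its cluster points are zeros of $T$. If also
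$T_{**}(\bar z_*,0)=\{\bar z_{**}\}$, then
$z^k\to(\bar z_*,\bar z_{**})\in\zer T$.
\end{theorem}

\begin{proof}
For $(a,b)\in\gph T$ with $b\in H_*$, monotonicity and the second part of
\eqref{eq:rule} give
\begin{equation}\label{eq:almost}
  \inner{z_*^{k+1}-a_*}{w_*^{k+1}-b}
  \ge-\inner{z_{**}^{k+1}-a_{**}}{w_{**}^{k+1}}
  \ge-(1+\norm a)\,\eps_k/c_k.
\end{equation}
Take $a\in\zer T$ and $b=0$. Put $\rho_k:=\norm{z_*^k-a_*}_k$ and
$v^k:=c_kB_{k,*}^{-1}w_*^{k+1}$. The first part of \eqref{eq:rule} gives
$\norm{z_*^{k+1}-a_*+v^k}_k\le\rho_k+\eps_k$. Squaring and using
\eqref{eq:almost} for the cross term, we obtain, with $M:=3+2\norm a$,
\begin{equation}\label{eq:fejer}
  \alpha_{k+1}^{-2}\rho_{k+1}^2+\norm{v^k}_k^2
  \le(\rho_k+\eps_k)^2+2(1+\norm a)\eps_k
  \le(1+\eps_k)(\rho_k^2+M\eps_k).
\end{equation}
The products $\pi_k:=\prod_{j<k}\alpha_{j+1}^2(1+\eps_j)\ge1$ have a finite
limit, and \eqref{eq:fejer} shows that
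$\rho_k^2/\pi_k+M\sum_{j\ge k}\eps_j$ is nonincreasing. Hence $\rho_k$
converges. Then \eqref{eq:fejer} forces $v^k\to0$, which together with
\eqref{eq:rule} and $\inf_kc_k>0$ gives $w^k\to0$.

Let $\bar z_*$ be a cluster point of the bounded sequence $\{z_*^k\}$. Passing
to the limit in \eqref{eq:almost} gives $\inner{\bar z_*-a_*}{b}\le0$ for all
$(a_*,b)\in\gph T_*$. Since $T_*$ is maximal monotone by
Theorem~\ref{thm:implementability}, $0\in T_*(\bar z_*)$. We may therefore
choose $a\in\zer T$ with $a_*=\bar z_*$. For that choice the limit of $\rho_k$
is $0$, so $z_*^k\to\bar z_*$.

If some fiber is bounded, apply \eqref{eq:bound} to $(z^k,w^k)$. Because
$w^k\to0$, the sequence $\{z^k\}$ is bounded. Because $\gph T$ is closed, each
cluster point is a zero of $T$, and so lies in
$\{\bar z_*\}\times T_{**}(\bar z_*,0)$. When this set is a single point, the
whole sequence converges to it.
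\end{proof}

\section{Conclusion}\label{sec:conclusion}

The inequalities that define maximal monotonicity are linear in the
unregularized variable, with slopes $b_{**}$ that depend on neither the fiber
nor the current iterate. One bounded fiber means that finitely many of these
slopes positively span $H_{**}$. The corresponding finitely many inequalities
bound every other fiber and confine each proximal step to a compact set, in
which monotonicity guarantees a solution.

\end{document}
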